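# Convergence Speed and Conservation of the Sum in Memoryless Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an algorithm can reach consensus quickly on time-varying undirected graphs without computing the average. We consider deterministic, memoryless, anonymous update rules that form convex combinations and commute with affine changes of variable, including a change of sign. The rules may be nonlinear. We show that if such a rule changes the sum of the values at even one point of continuity, on even one graph, then its worst-case convergence time is at least exponential in the number of nodes. This already happens for bounded-degree graph sequences that are connected over windows of two steps. If the rule is continuous and local, and the sum changes on a graph of large enough diameter, every graph in the sequence can be connected. For monotone rules in which a node and its neighbors have at least inverse-polynomial influence, we prove a converse: the convergence time is polynomial if and only if the rule computes the average.

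## 1. Introduction

In the *consensus* problem, $n$ agents hold real numbers and must approach a common value by communicating over a network whose links may change. In the *averaging* problem, the common value must be the mean of the initial numbers. Consensus appears to be much the easier task, and it is all that is needed when, for example, a group of vehicles has to settle on a heading.

Olshevsky and Tsitsiklis [8] nevertheless obtained polynomial-time consensus on time-varying undirected graphs by solving the harder problem. In their nonlinear load balancing algorithm, an exchange of offers and acceptances ensures that one node gains exactly what another loses. We ask whether this was unavoidable: *must a fast consensus algorithm be an averaging algorithm?* Three lines of earlier work bear on the question.

**Conservation as a sufficient condition:** The $O(n^3)$ bound of [8] was improved to $O(n^2)$ in [7], which also treats general doubly stochastic weights. Polynomial bounds are known as well when a fixed weighted sum is conserved, both for consensus [5, 10] and for random walks [11, 12].

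**Slow convergence of particular rules:** The equal-neighbor rule can take exponential time on connected undirected graphs. This is an unpublished result of Cao, Spielman, and Morse, for which [10] gives a proof. A similar construction for the simple random walk appears in [2]. These examples use stars with rotating centers and degrees proportional to $n$. They do not address a rule whose failure to conserve the sum is slight, or is confined to special inputs.

**Lower bounds for classes of rules:** Smooth memoryless averaging algorithms need $\Omega(n^2)$ steps [9]. With additional memory, consensus is possible in linear time [3].

We are not aware of an earlier result showing that conservation is *necessary* for fast convergence. We prove this for the class of rules defined in Section 2. These are deterministic, memoryless, and anonymous, they form convex combinations, and they commute with affine maps.

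The paper is organized as follows. Section 3 defines the convergence time. Section 4 contains the main result: a continuous rule in our class that does not conserve the sum needs $e^{\Omega(n)}$ steps. That section also treats always-connected graphs for local rules, and differentiable rules without affine invariance. In Section 5, we prove a polynomial upper bound for monotone rules that conserve the sum and satisfy a lower bound on influence. This gives a dichotomy for monotone rules satisfying that bound. Section 6 takes up the closing remark of [8], which suggests that averaging may be impossible if the topology can change during the exchange of offers. Within our class, a single exchange of values per step allows neither averaging nor subexponential consensus. Section 7 concludes.

## 2. Agreement rules

Graphs are finite and undirected, and have no self-arcs. A *rule* $F$ assigns to every graph $G$, with node set $V$, a map $F_G:\mathbb R^V\to\mathbb R^V$. Given graphs $G(0),G(1),\ldots$ on $n$ nodes, the values evolve according to
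$$x(t+1)=F_{G(t)}(x(t)).$$

**Assumption 2.1 (Anonymity and convexity).**

(a) The value $F_G(x)_i$ is determined by the isomorphism type of the connected component of $i$, rooted at $i$, with every node marked by its value.

(b) It lies between the smallest and the largest value in that component.

A step may therefore involve any amount of communication inside a component. However, the nodes have no identities or clock, they are not told $n$, and they carry only their values from one step to the next.

Our next assumption says that the origin, unit, and orientation of the scale are immaterial. Here $\mathbf 1$ is the vector of ones.

**Assumption 2.2 (Invariance).** $F_G(ax+b\mathbf 1)=aF_G(x)+b\mathbf 1$ for all real $a$ and $b$.

**Assumption 2.3 (Consensus).** On every fixed connected graph, and from every initial vector, the values converge to a common limit.

An *agreement rule* is a rule satisfying Assumptions 2.1–2.3. It is *continuous* if every $F_G$ is continuous. It is *$R$-local*, where $R\ge1$, if Assumption 2.1(a) holds with the component replaced by the ball of radius $R$, that is, the subgraph induced by the nodes within distance $R$ of $i$. Applying an $R$-local rule to the ball itself shows that $F_G(x)_i$ lies between the extreme values in the ball.

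Some examples are the following.

*Linear rules:* Here $F_G(x)=A(G)x$, with $A(G)$ stochastic. The equal-neighbor rule, in which a node takes the mean over itself and its neighbors, is 1-local. The Metropolis rule [13], with weight $1/(1+\max\{\deg i,\deg j\})$ on the edge $ij$, is 2-local.

*Midpoint rule:* A node moves halfway between the smallest and the largest value held by itself and its neighbors (see [3]). This rule is nonlinear, continuous, and 1-local.

On an isolated edge, every agreement rule is linear. Indeed, suppose that a node with value 0, whose only partner has value 1, moves to $p$. Anonymity and invariance show that the edge performs
$$(a,b)\mapsto\big(a+p(b-a),\ b+p(a-b)\big).\tag{2.1}$$
Assumption 2.3 gives $0<p<1$.

## 3. Definition of the convergence time and the defect

A graph sequence is *$B$-connected* if the union of $G(kB),\ldots,G(kB+B-1)$ is connected for every $k\ge0$. Let $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. By convexity, $\operatorname{osc}(x(t))$ is nonincreasing. The *convergence time* $T_n(B,\epsilon)$ is the least $t$, possibly infinite, such that
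$$\operatorname{osc}(x(t))\le\epsilon\operatorname{osc}(x(0))$$
for all $x(0)\in\mathbb R^n$ and all $B$-connected sequences.

The *defect* of a rule on a graph $H$ is
$$d_H(x)=\sum_iF_H(x)_i-\sum_ix_i .$$
The rule *conserves the sum* if all defects vanish. It is an *averaging algorithm* if, for every $B$ and every $B$-connected sequence, all values converge to the initial mean. An averaging algorithm conserves the sum, because on a fixed connected graph $H$ the initial vectors $x$ and $F_H(x)$ lead to the same limit.

## 4. Convergence time for rules that do not conserve the sum

### 4.1. An exponential lower bound

**Theorem 4.1.** *Let $F$ be an agreement rule and let $H$ be a connected graph on $h$ nodes. Suppose that one of the following holds.*

(a) *$B=2$, and $d_H$ is bounded below by a positive constant on some nonempty open set.*

(b) *$B=1$, the rule is continuous and $R$-local, $H$ has diameter greater than $2R$, and $d_H$ is not identically zero.*

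*Then there is some $c>0$, depending only on $F$ and $H$, with the following property. For all large $n$, there exist $x(0)\in\{-1,1\}^n$ and a $B$-connected sequence, with degrees at most $h+2$, such that*
$$\operatorname{osc}(x(t))\ge2\,(1-e^{-cn})\qquad\text{for all }t\le e^{cn}.$$
*In particular, $T_n(B,1/2)\ge e^{cn}$ for all large $n$.*

Since $d_H(-v)=-d_H(v)$, the condition on $d_H$ in (a) holds whenever $F_H$ is continuous at a point $v$ with $d_H(v)\ne0$.

The proof uses copies of $H$ as pumps, which lower the low values and raise the high ones. That time variation can create a drift is familiar from random walks [1, 2]. Here there are two further difficulties. The pumps work only on special inputs, which we must produce using the unknown rule itself. Also, the rest of the network must stay connected, and there we know little about the rule beyond convexity.

We handle the second difficulty by connecting the other nodes in sorted order. Their total effect then telescopes to a constant times the local range of values, whereas the effect of a pump grows with its size.

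### 4.2. Moves

A *layout* places the nodes in a row, at positions $1,\ldots,n$, and designates some disjoint, nonadjacent intervals of positions as *pumps*. Each pump starts at an odd position and consists of an even number of consecutive *groups* of $h$ positions. We identify the positions of a group with the nodes of $H$, in a fixed order.

An interval is *plain* if it meets no pump. The *interior* of an interval is obtained by deleting its first $K$ and last $K$ positions, where $K$ is the constant in the next lemma.

**Lemma 4.2.** *Under either hypothesis of Theorem 4.1, there exist an integer $K$, numbers $q\in(0,1)$ and $\delta>0$, and a nonempty open set $Y\subset(0,1)^h$ for which the following holds. To every layout we can associate $B$ graphs, with connected union and degrees at most $h+2$, whose successive execution, called a* move, *has these properties.*

(i) *The new value at each position lies between the extreme old values at positions within distance $K$.*

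(ii) *For every $\theta>0$ there is a $\theta'>0$, independent of the layout, as follows. If $a,b\in[0,1]$ and the old values on a plain interval are within $\theta'$ of the pattern $a,b,a,b,\ldots$, then the new values on its interior are within $\theta$ of the same pattern with*
$$(a,b)\ \text{ replaced by }\ \big(a+q(b-a),\ b+q(a-b)\big).\tag{4.1}$$

(iii) *If each of the $M$ groups of a pump holds a vector in $Y$, the sum over its interior increases by at least $\delta M-K$. If each holds a vector in $\mathbf 1-Y$, that sum decreases by at least $\delta M-K$.*

*Proof.* By invariance, it suffices to prove the first half of (iii).

*Case* (a). Shrinking the open set and applying an increasing affine map, we obtain $Y\subset(0,1)^h$ and $\delta\in(0,1/2]$ with $d_H\ge\delta$ on $Y$. Note that $h\ge2$, and let $K=2h$.

Divide the positions outside the pumps into consecutive pairs, with position $n$ possibly left single. The parity conditions on a layout make this possible. We refer to the pairs, the groups, and the single position as *units*. In the first graph, each pair is an edge and each group is a copy of $H$. In the second graph, the last position of each unit is joined to the first position of the next. The second graph is a matching, and the union is connected.

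Property (i) follows from convexity. By (2.1), a new value in the interior of a plain interval is a convex combination of the old values within distance 2. The positions of opposite parity have total weight $q=2p(1-p)$, which gives (ii).

For (iii), the first step adds at least $\delta(M-4)$ to the interior. The second step conserves the sum there, except for two exchanges across its ends. Those involve values in $[0,1]$ and cost at most 2. The gain is at least $\delta M-4\ge\delta M-K$.

*Case* (b). We must link many copies of $H$ without canceling the defect. Choose $v$ with $d_H(v)\neq0$, and nodes $u,u'$ at distance greater than $2R$. For $U\subseteq\{u,u'\}$, let $H_U$ consist of copies of $H$ indexed by the integers, with consecutive copies of each node of $U$ joined. Locality allows us to apply the rule to this infinite graph. Let $g_U$ be the change in the sum over one copy when every copy holds $v$. We claim that
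$$g_\emptyset+g_{\{u,u'\}}=g_{\{u\}}+g_{\{u'\}}.\tag{4.2}$$

Any node $i$ of $H$ is at distance greater than $R$ from one of the two chosen nodes, say $u'$. Projection onto $H$ does not increase distances, so in each $H_U$ the ball around a copy of $i$ contains no copy of $u'$. Adding $u'$ to $U$ therefore leaves that ball unchanged. Thus $i$ contributes equally to the two sides of (4.2), proving the claim.

Since $g_\emptyset=d_H(v)\neq0$, some nonempty $U$ has $g_U\ne0$. After an affine change of $v$, we may assume that $g_U>0$ and $v\in(0,1)^h$. By continuity, there are an open neighborhood $Y\subset(0,1)^h$ of $v$ and a $\delta\in(0,1/2]$ such that a copy gains at least $\delta$ whenever the $2R+1$ copies centered on it hold vectors in $Y$.

On a pump with $M$ groups, place $M$ consecutive copies from $H_U$. In addition, join any two consecutive positions that are not in the same pump. The graph is connected, and each edge joins positions at most $h$ apart. With $K=2Rh$, we obtain (i). The gain in (iii) is at least $\delta(M-4R)\ge\delta M-K$.

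In the interior of a plain interval, every ball is a path on $2R+1$ nodes. Let $q$ be the new value at the center when the values alternate between 0 and 1, with 0 at the center. Invariance gives (4.1) for an exact pattern, and uniform continuity on compact sets gives (ii). Finally, on a cycle of length $2R+2$, each step multiplies the oscillation of an alternating vector by $|1-2q|$. Assumption 2.3 yields $0<q<1$. ∎

From now on, the two cases are treated together. Any succession of moves is a $B$-connected sequence.

### 4.3. Operating a pump

We next show that two tight clusters of values suffice to run a pump in either direction. It is essential that $\tau$ and $K_1$ below do not depend on $\Gamma$.

**Lemma 4.3.** *There exist positive integers $\tau,K_1$ and a number $\theta>0$ such that, for every $\Gamma>0$, some positive integer $N$ has the following property.*

*Let $a<b$ and $s\in\{-1,1\}$. Suppose that an interval $I$ of $2N$ positions starts at an odd position. Suppose also that $N$ of its values are within $\theta(b-a)$ of $a$, and the other $N$ are within $\theta(b-a)$ of $b$. Then we can choose the layout inside $I$ for the next $\tau$ moves, permuting only the nodes of $I$, so that the change $E$ in their sum satisfies*
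$$sE\ge\Gamma(b-a)-K_1\rho .$$
*Here $\rho\ge b-a$ is the length of any real interval containing all values held in $I$ during these moves. The values and layouts outside $I$ are arbitrary, provided that no other pump meets or is adjacent to $I$.*

*Proof.* By invariance, take $a=0$ and $b=1$, so that $\rho\ge1$. Call the operation (4.1) a *mixing*.

Let $Q$ be the smallest set that contains 0 and 1 and is closed under mixing. Its closure is also closed under mixing. The closure can have no gap in $[0,1]$, since mixing the endpoints of a gap would give a point inside it. Hence $Q$ is dense in $[0,1]$, and there is some $z\in Y\cap Q^h$.

By induction, each element of $Q$ can be produced by mixings from a long enough list of zeros and ones. Using disjoint lists for the coordinates of $z$, we obtain a list of $k$ zeros and $k$ ones, and a sequence of $\sigma$ mixings, after which $h$ designated entries form $z$. Interchanging zeros and ones produces $\mathbf 1-z$. We use the first version if $s=1$ and the second if $s=-1$. The sum of the list is always $k$.

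Choose a positive $\theta_\sigma\le\delta/(16k)$ so that every vector within $\theta_\sigma$ of $z$, in the maximum norm, is in $Y$. Working backwards, choose $\theta_{t-1}\le\theta_t$ so that Lemma 4.2(ii) turns accuracy $\theta_{t-1}$ into accuracy $\theta_t$. Set
$$\theta=\theta_0,\qquad\tau=\sigma+1,\qquad K_1=(4k\tau+3)K.$$

Given $\Gamma$, choose an even $M\ge2\Gamma/\delta$, and let $M_0=M+2\sigma K$ and $N=kM_0$. Represent each list entry by a *team* of $M_0$ nodes from the appropriate cluster, numbered $1,\ldots,M_0$.

At move $t\le\sigma$, interleave the two teams involved in the $t$th mixing. Place every other team in an interval of its own. All teams are kept in numerical order. By induction, using (ii) for the interleaved teams and (i) for the others, after move $t$ the members numbered $tK+1,\ldots,M_0-tK$ are within $\theta_t$ of their list entry. After move $\sigma$, each team has $M$ such members, which we call *reliable*.

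For the last move, use the reliable members of the designated teams to form a pump of $M$ groups at the start of $I$. Each group holds a vector in $Y$ if $s=1$, and in $\mathbf 1-Y$ if $s=-1$. Keep the reliable members of each other team consecutive.

The contributions to $sE$ are as follows.

- The $4k\sigma K$ unreliable nodes each change by at most $\rho$ in total.
- Over the first $\sigma$ moves, the sum over the $2kM$ reliable nodes changes by at most $4kM\theta_\sigma$.
- In the last move, the interior of the pump contributes at least $\delta M-K$. Its other positions, at most $2K$ in number, each change by at most $\rho$.
- In that move, the remaining reliable nodes each change by at most $2\theta_\sigma$, by (i), with at most $2K$ exceptions per team. Each exception changes by at most $\rho$.

Adding these, we obtain
$$sE\ge\delta M-8kM\theta_\sigma-K-(4k\tau+2)K\rho\ \ge\ \frac{\delta M}2-K_1\rho\ \ge\ \Gamma-K_1\rho.\qquad∎$$

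### 4.4. A potential function of the sorted values

We fix the remaining constants in the following order. Let
$$D=K\tau,\qquad C_0=K_1+4D+1,\qquad\Gamma=6C_0+3.$$
Take $N$ from Lemma 4.3. Let $m$ be a multiple of $2N$ with $m\ge\max\{2D,\Gamma N/\theta\}$, and let $C=2C_0+44m$. None of these depends on $n$.

Let $L=\lfloor(n-1)/m\rfloor$, and assume that $L>20$. For $1\le j\le L$, *cell* $j$ consists of the ranks $(j-1)m+1,\ldots,jm$. Given a vector $x$ with sorted entries $x_{(1)}\le\cdots\le x_{(n)}$, let $S_j(x)$ be the sum of the entries whose ranks are in cell $j$. Define
$$y_j=x_{(jm+1)}\quad(0\le j\le L),\qquad\Delta_j=y_j-y_{j-1}.$$
The values in cell $j$ lie in $[y_{j-1},y_j]$.

**Lemma 4.4.** *Let $w_j$, $j\in\mathbb Z$, be real numbers that vanish unless $10<j\le L-10$. Put*
$$\Psi(x)=\sum_jw_jS_j(x),\qquad\omega_j=\max_{|l-j|\le3}|w_l-w_j|.$$
*From any $x$, some sequence of $\tau$ moves leads to a vector $x'$ with*
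$$\Psi(x')-\Psi(x)\ge\sum_{j=1}^L\Delta_j\big(|w_j|-C\omega_j\big).$$

*Proof.* Place the nodes in increasing order of value. Throughout the proof, a node belongs to the cell of its initial rank.

*Choice of the moves.* Among the three residue classes modulo 3 in $\{3,\ldots,L-2\}$, choose one, $J$, with
$$\sum_{j\in J}|w_j|\Delta_j\ge\frac13\sum_j|w_j|\Delta_j.\tag{4.3}$$
For $j\in J$, let the *window* $W_j$ consist of the positions of cells $j-1,j,j+1$. Let $s_j$ be the sign of $w_j$, chosen arbitrarily if $w_j=0$, and let
$$\rho_j=y_{j+2}-y_{j-3}=\Delta_{j-2}+\cdots+\Delta_{j+2}.$$
Call the window *active* if $\rho_j<\Gamma\Delta_j$.

In an active window, divide cell $j-1$ into $m/N$ consecutive batches of $N$ nodes. One batch has oscillation at most $N\rho_j/m\le\theta\Delta_j$. The same holds in cell $j+1$. If $a$ and $b$ are values from these two batches, then $\Delta_j\le b-a\le\rho_j$.

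Move the two batches to the interval $I_j$ formed by the first $2N$ positions of cell $j$. Fill the other positions of the window with its remaining nodes, in order. Now apply Lemma 4.3 simultaneously in all the intervals $I_j$, with signs $s_j$, and use no other pumps.

The nodes outside these intervals will be called *bystanders*. They start in increasing order and keep their positions during the $\tau$ moves.

*The change in one window.* Since $m-N\ge D$, the first $D$ positions of every window hold nodes of its first cell, and the last $D$ hold nodes of its last cell. Therefore all positions within distance $D$ of $W_j$ start with values in $[y_{j-3},y_{j+2}]$. By Lemma 4.2(i), after $t$ moves the same holds for positions within distance $D-tK$ of $W_j$. In particular,
$$\text{the values in }W_j\text{ remain in }[y_{j-3},y_{j+2}].\tag{4.4}$$

If $W_j$ is active, at most $2D$ of its bystanders are within distance $D$ of $I_j$. Each changes by at most $\rho_j$.

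Consider any other bystander in $W_j$, at position $i$. By (i), its final value lies between the starting values at positions $i-D$ and $i+D$. Its change is thus bounded by the sum of the $2D$ gaps between these positions. Each gap is counted for at most $2D$ bystanders, and the gaps involved have total length at most $\rho_j$. Altogether, the bystanders in $W_j$ change by at most $4D\rho_j$.

It follows that the change $E_j$ in the sum over $W_j$ satisfies
$$s_jE_j\ge\Gamma\Delta_j-C_0\rho_j.\tag{4.5}$$
For an active window, this uses Lemma 4.3. For an inactive one, it uses $\Gamma\Delta_j\le\rho_j$.

*Adding the windows.* Let $\widetilde S_l$ be the sum of the final values of the nodes of cell $l$. By (4.4), a cell $l$ in $W_j$ satisfies $|\widetilde S_l-S_l(x)|\le m\rho_j$. Every cell of nonzero weight is in some window. Hence
$$\sum_lw_l\big(\widetilde S_l-S_l(x)\big)\ge\sum_{j\in J}\Big[w_jE_j-m\rho_j\big(|w_{j-1}-w_j|+|w_{j+1}-w_j|\big)\Big].$$
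A given $\Delta_k$ occurs in $\rho_j$ for at most two $j\in J$. For each of them, $|w_j|\le|w_k|+\omega_k$ and $|w_{j\pm1}-w_j|\le2\omega_k$. Using (4.3), (4.5), and $\Gamma/3-2C_0=1$, we obtain
$$\sum_lw_l\big(\widetilde S_l-S_l(x)\big)\ge\sum_k\Delta_k\big(|w_k|-(2C_0+8m)\omega_k\big).\tag{4.6}$$

*Sorting again.* For $7\le l\le L-7$, we have the following.

$(*)$ The nodes of the first $l$ cells end with values at most $y_{l+3}$. All other nodes end with values at least $y_{l-3}$.

For nodes in windows, this follows from (4.4). A node outside all windows has rank at most $3m$ or greater than $(L-3)m$. By (i), it ends at or below $y_4$ in the first case, and at or above $y_{L-4}$ in the second. This proves $(*)$.

Let $e_l=\sum_{j\le l}(\widetilde S_j-S_j(x'))$, and let $A_l$ be the set of nodes of the first $l$ cells. Comparing $A_l$ with a set of $lm$ nodes having the smallest final values gives
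$$0\le e_l\le\sum_{i\in A_l}(x_i'-y_l)^++\sum_{i\notin A_l}(y_l-x_i')^+.$$
Suppose that $10\le l\le L-10$. By $(*)$ at $l-3$ and $l+3$, only cells $l-2,\ldots,l+3$ contribute to these sums. By $(*)$ at $l$, it follows that
$$e_l\le3m\,(y_{l+3}-y_{l-3}).$$

These are the only indices $l$ for which $w_{l+1}-w_l$ can be nonzero. Each $\Delta_k$ occurs in at most six of the bounds, and in each of them $|w_{l+1}-w_l|\le2\omega_k$. Summation by parts gives
$$\sum_lw_l\big(S_l(x')-\widetilde S_l\big)=\sum_l(w_{l+1}-w_l)\,e_l\ge-36m\sum_k\Delta_k\omega_k .$$
Adding (4.6) completes the proof. ∎

### 4.5. Proof of Theorem 4.1

Choose $\gamma>0$ with $3C\gamma e^{3\gamma}\le1$. Let $\ell=\lfloor L/2\rfloor$ and
$$Z=\{j:j\le10\}\cup\{\ell\}\cup\{j:j>L-10\}.$$
Let $\phi_j$ be the distance from $j$ to $Z$, taken with a minus sign when $j<\ell$. Set $w_j=\sinh(\gamma\phi_j)$. Since $|\phi_{j+1}-\phi_j|\le1$, the mean value theorem gives
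$$C\omega_j\le3C\gamma e^{3\gamma}\cosh(\gamma\phi_j)\le1+|w_j|.$$
By Lemma 4.4, from any $x\in[-1,1]^n$ there are $\tau$ moves that decrease $\Psi$ by at most $\sum_j\Delta_j\le2$.

Start with $\ell m$ values equal to $-1$ and the rest equal to $1$, so that $\Psi(x(0))=m\sum_j|w_j|$. Apply Lemma 4.4 repeatedly. As the rule is deterministic, this defines a $B$-connected sequence that can be fixed in advance. The vector $x$ reached after $r$ applications satisfies
$$\sum_j\big(m|w_j|-w_jS_j(x)\big)\le2r.$$

Every term is nonnegative. A term with $w_j<0$ is at least $m|w_j|(1+\min_ix_i)$, and a term with $w_j>0$ is at least $m|w_j|(1-\max_ix_i)$. On each side of $\ell$ there is an index with $|\phi_j|\ge L/4-6$. Keeping only these two terms, we find
$$2-\operatorname{osc}(x)\le\frac{2r}{m\sinh\big(\gamma(L/4-6)\big)}.$$

Each application takes at least one step, and the oscillation is nonincreasing. The same bound therefore holds for $x(t)$ with $r=t$. With $c=\gamma/(9m)$, the denominator is at least $e^{2cn}$ for large $n$. Thus $2-\operatorname{osc}(x(t))\le2e^{-cn}$ for all $t\le e^{cn}$. ∎

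**Remark.** The order of the exponent cannot be improved. Consider the midpoint rule, with the initial minimum and maximum normalized to 0 and 1. Then $x_i(t+1)\ge x_j(t)/2$ whenever $j$ is $i$ or a neighbor of $i$. After $nB$ steps, all values are at least $2^{-nB}$, so that $T_n(B,1/2)\le nB2^{nB}$. On the other hand, this rule has defect $1/2$ at the vector $(0,1,0,0)$ on a path of four nodes. By Theorem 4.1(b), $T_n(B,1/2)=e^{\Theta(n)}$ for every fixed $B$.

**Remark.** Part (a) is false with $B=1$, and part (b) needs a condition on the diameter. To see this, use the midpoint rule on components that are complete graphs, and the Metropolis rule on all others. This rule is continuous and 2-local, and has a nonzero defect on the triangle. Yet on a connected graph, each step either reaches consensus or is a Metropolis step. Its convergence time for $B=1$ is therefore polynomial, by Theorem 5.2 below.

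Invariance under a change of sign is also needed. The rule that takes the largest value among a node and its neighbors satisfies our other assumptions, and reaches consensus within $nB$ steps.

### 4.6. Differentiable rules

For differentiable rules, invariance can be dropped by linearizing at consensus, as in [9].

**Corollary 4.5.** *Let $F$ satisfy Assumption 2.1. Suppose that for some real $b$, every $F_G$ is differentiable at $b\mathbf 1$, with Jacobian $A(G)$. If some $A(H)$ is not doubly stochastic, then $T_n(2,1/2)\ge e^{cn}$ for some $c>0$ and all large $n$.*

*Proof.* We have $A(G)y=\lim_{\eta\downarrow0}(F_G(b\mathbf 1+\eta y)-b\mathbf 1)/\eta$. The linear rule $A$ therefore satisfies Assumption 2.1. Its matrices are stochastic, so it also satisfies Assumption 2.2. It has a nonzero defect on some connected graph.

The proof of Theorem 4.1(a) used Assumption 2.3 only to exclude $p\in\{0,1\}$ in (2.1). In those two cases, alternating the two matchings of a path merely permutes the values. Thus in every case there is a 2-connected sequence and a trajectory of the linear rule with $\operatorname{osc}(y(t))>\operatorname{osc}(y(0))/2$ at $t=\lfloor e^{cn}\rfloor$.

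Start $F$ from $b\mathbf 1+\eta y(0)$. By the chain rule, $x(t)=b\mathbf 1+\eta y(t)+o(\eta)$. The same strict inequality therefore holds for $x$ when $\eta$ is small. ∎

## 5. Convergence time for monotone rules

We now turn to the converse, under a nonlinear version of the usual lower bound on the weights.

**Assumption 5.1 (Monotonicity and influence).**

(a) If $x\le y$ componentwise, then $F_G(x)\le F_G(y)$.

(b) There are numbers $\alpha_n>0$ such that, on every graph with $n$ nodes, $F_G(x)_i\ge\alpha_nx_j$ whenever $x\ge0$ and $j$ is $i$ or a neighbor of $i$.

This holds with $\alpha_n=1/n$ for the equal-neighbor and Metropolis rules, and with $\alpha_n=1/2$ for the midpoint rule.

For linear rules, the next result is due to [7]. We combine the sorted-gap argument of that paper with a truncation argument in the manner of Crandall and Tartar [6].

**Theorem 5.2.** *If an agreement rule satisfies Assumption 5.1 and conserves the sum, then for $0<\epsilon<1$,*
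$$T_n(B,\epsilon)\le B\Big\lceil\frac{n^2}{\alpha_n}\ln\frac n\epsilon\Big\rceil.$$

*Proof.* Write $\alpha=\alpha_n$, $x'=F_G(x)$, and $\psi_\lambda(x)=\sum_k(x_k-\lambda)^+$. We claim that $\psi_\lambda(x')\le\psi_\lambda(x)$, and that for any edge $ij$ with $x_i<\lambda<x_j$,
$$\psi_\lambda(x)-\psi_\lambda(x')\ge\alpha\min\{\lambda-x_i,\ x_j-\lambda\}.\tag{5.1}$$

By invariance, take $\lambda=0$. Let $u=F_G(x^+)$. Monotonicity gives $u\ge(x')^+$, and conservation gives
$$\psi_0(x)-\psi_0(x')=\sum_k\big(u_k-(x_k')^+\big).$$
All terms are nonnegative. If $x_i'\le0$, the $i$th term is at least $\alpha x_j$. If $x_i'>0$, apply the same identity to $-x$. Its left-hand side is unchanged, by conservation, and its $i$th term is now at least $\alpha|x_i|$. This proves the claim.

Let $z_1\le\cdots\le z_n$ be the sorted entries of $x(0)$, and let $z_k<\lambda<z_{k+1}$. At some time before $B$, an edge joins a node that started below $\lambda$ to one that started above it. Until the first such time, convexity keeps the two sets of values at most $z_k$ and at least $z_{k+1}$, respectively. By (5.1),
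$$\psi_\lambda(x(0))-\psi_\lambda(x(B))\ge\alpha\min\{\lambda-z_k,\ z_{k+1}-\lambda\}.$$

Let $V(x)=\sum_i(x_i-\bar x)^2$, where $\bar x$ is the conserved mean. Since $2\int_{z_1}^\infty\psi_\lambda(x)\,d\lambda=V(x)+n(\bar x-z_1)^2$ along the trajectory, integration gives
$$V(x(0))-V(x(B))\ge\frac\alpha2\sum_k(z_{k+1}-z_k)^2\ge\frac{\alpha}{2n}\operatorname{osc}(x(0))^2.$$

We also have $\operatorname{osc}(x)^2/2\le V(x)\le n\operatorname{osc}(x)^2/4$. Thus each block of $B$ steps multiplies $V$ by at most $1-2\alpha/n^2$, and
$$\operatorname{osc}(x(rB))^2\le\frac n2\,e^{-2\alpha r/n^2}\operatorname{osc}(x(0))^2.$$
The result follows. ∎

**Corollary 5.3.** *Consider an agreement rule that satisfies Assumption 5.1, with $1/\alpha_n$ bounded by a polynomial in $n$. The following are equivalent.*

(a) *The rule is an averaging algorithm.*

(b) *The rule conserves the sum.*

(c) *$T_n(B,\epsilon)$ is bounded by a polynomial in $n$, $B$, and $\ln(1/\epsilon)$.*

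(d) *$T_n(2,1/2)\le e^{o(n)}$.*

*Proof.* We saw in Section 3 that (a) implies (b). By Theorem 5.2, (b) implies both (a) and (c), and clearly (c) implies (d). Monotonicity and translation invariance make each $F_G$ nonexpansive in the maximum norm, hence continuous. Therefore (d) implies (b), by Theorem 4.1(a). ∎

In particular, a linear rule in this class has polynomial convergence time exactly when all of its matrices are doubly stochastic.

## 6. Consensus with a single exchange per step

The algorithm of [8] sends values, offers, and acceptances over the same graph. Suppose instead that the graph may change after every transmission. A memoryless node must then update from its own value and those it has just received, so the rule is 1-local.

**Corollary 6.1.** *No 1-local agreement rule is an averaging algorithm. Every such rule has $T_n(2,1/2)\ge e^{cn}$ for some $c>0$ and all large $n$. If the rule is continuous, the same holds for $T_n(1,1/2)$.*

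*Proof.* Let $p$ be as in (2.1), and choose an integer $k\ge3/p$. Form $H$ by attaching $k$ leaves, and a further path of length two, to a central node. This graph has diameter 3.

Consider the open set on which the central value is in $(1,1+\eta)$ and all other values are in $(0,\eta)$, where $\eta=1/(k+3)$. The old sum is at most 2. A leaf cannot distinguish its situation from an isolated edge, so each of the $k$ leaves moves to at least $p$. All new values are nonnegative, and hence $d_H\ge1$ on this set.

The rule therefore does not conserve the sum, and Theorem 4.1(a) applies. If the rule is continuous, part (b) applies with $R=1$. ∎

The rotating stars of [2, 10] exploit the same limitation of a leaf. A second exchange removes it, since the Metropolis rule needs only the values and the degrees of the neighbors. Additional memory can also take the place of the second exchange [4].

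## 7. Concluding remarks

Among continuous agreement rules, subexponential convergence on 2-connected sequences forces the consensus value to be the exact average. The failure of conservation may be arbitrarily small, and confined to one graph and a narrow range of inputs. This affects only the constant in the exponent and the size of $n$ at which the bound takes hold. We have made no attempt to optimize either.

Several questions remain. For discontinuous rules, Theorem 4.1 says nothing about a defect that occurs only on a nowhere dense set. If nodes have identities, a weighted sum may be conserved in place of the sum, and one may ask whether fast convergence forces some such invariant. For randomized rules, the natural question is whether the sum must be conserved in expectation.

## References

[1] G. Amir, I. Benjamini, O. Gurel-Gurevich, and G. Kozma, *Random walk in changing environment*, Stochastic Process. Appl., 130 (2020).

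[2] C. Avin, M. Koucký, and Z. Lotker, *How to explore a fast-changing world*, in Proc. ICALP, 2008.

[3] B. Charron-Bost, M. Függer, and T. Nowak, *Amortized averaging algorithms for approximate consensus*, arXiv:1512.04222.

[4] B. Charron-Bost and P. Lambein-Monette, *Computing outside the box: Average consensus over dynamic networks*, in Proc. SAND, 2022.

[5] B. Chazelle, *The total s-energy of a multiagent system*, SIAM J. Control Optim., 49 (2011), pp. 1680–1706.

[6] M. G. Crandall and L. Tartar, *Some relations between nonexpansive and order preserving mappings*, Proc. Amer. Math. Soc., 78 (1980), pp. 385–390.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, *On distributed averaging algorithms and quantization effects*, IEEE Trans. Automat. Control, 54 (2009), pp. 2506–2517.

[8] A. Olshevsky and J. N. Tsitsiklis, *Convergence speed in distributed consensus and averaging*, arXiv:math/0612682.

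[9] A. Olshevsky and J. N. Tsitsiklis, *A lower bound for distributed averaging algorithms*, arXiv:1003.5941.

[10] A. Olshevsky and J. N. Tsitsiklis, *Degree fluctuations and the convergence time of consensus algorithms*, arXiv:1104.0454.

[11] T. Sauerwald and L. Zanetti, *Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities*, in Proc. ICALP, 2019.

[12] N. Shimizu and T. Shiraga, *Reversible random walks on dynamic graphs*, arXiv:2102.08002.

[13] L. Xiao, S. Boyd, and S. Lall, *A scheme for robust distributed sensor fusion based on average consensus*, in Proc. IPSN, 2005, pp. 63–70.
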